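\documentclass[11pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\srs}{s-rsl}

\title{On Balanced Arrays and Strong Resilience\\ of Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong resilience of a sparsity pattern in $\R^{n\times m}$, with $m\ge n$, is determined by the number of disjoint left-perfect matchings in its bipartite graph. Belabbas, Chen, and Zelazo characterized the unions of $k$ such matchings by their degrees. They also proved that, for $k+\ell\le m$, every such union becomes a union of $k+\ell$ disjoint left-perfect matchings when $\ell n$ suitable edges are added. Their argument uses K\"onig's edge-coloring theorem, the max-flow min-cut theorem, and the integrality of flows. In this paper, we give a short proof that uses none of these. We list the missing edges in an array, spread each symbol evenly over the columns, and add any $\ell$ columns. The spreading step is classical, and we prove it from scratch in two paragraphs. The theorems of the same authors on determining and optimally increasing strong resilience follow in a few lines each.
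\end{abstract}

\section{Introduction}

In a networked system, one often knows which components are linked without knowing the weights of the links. Structural system theory~\cite{Lin} studies what can be concluded from the links alone. Since links may fail, it is natural to ask how much redundancy supports such a conclusion, and what more redundancy would cost.

Belabbas, Chen, and Zelazo~\cite{BCZ} studied these questions for the property of having full rank. Their main structural results describe the unions of disjoint left-perfect matchings and show how to enlarge them. In this paper, we derive both results from one elementary fact: the rows of an array can be reordered internally so that every symbol is spread evenly over the columns.

Outside control theory, this fact has a long history. It is a special case of the theorem of de Werra~\cite{deWerra} and McDiarmid~\cite{McDiarmid} on equitable edge-colorings of bipartite multigraphs, a standard tool for completing Latin squares; see, e.g.,~\cite[Lemma~4]{CHV}. The closest argument we know is that of Ballif~\cite{Ballif}. His Shuffle Lemma, proved from Hall's theorem, contains Theorem~\ref{thm:char} below in array form. He applies it to the symbols missing from the rows of a partial Latin rectangle, in the tradition of Ryser~\cite{Ryser}. That lemma requires that no symbol occur more times than there are columns, a condition which can fail for the missing edges considered here.

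\subsection{Problem motivation}

Suppose that $n$ agents are coupled to $m\ge n$ controllers through a matrix $M\in\R^{n\times m}$, and let $R$ be the diagonal matrix of the agents' passivity indices. If $M$ has rank $n$, then $R+\gamma MM^\top$ is positive definite for large $\gamma$, which allows the agents to be passivated over the network~\cite[Sec.~1.1]{BCZ}. If the links contain $k+1$ disjoint sets, each able to support a matrix of rank $n$, then one of these sets survives any $k$ link failures. The notion defined next counts such sets. No system theory is needed in what follows.

\subsection{Problem formulation and contributions}

Throughout, $1\le n\le m$. A \emph{sparsity pattern} $\cS$ is the space of real $n\times m$ matrices that vanish outside a prescribed set of positions, called $\star$-entries. Its \emph{rank} is the largest rank of a member.

\begin{definition}[Strong resilience]
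The \emph{degree of strong resilience} $\srs\cS$ is the largest $k\ge -1$ such that $\cS$ contains a direct sum of $k+1$ patterns of rank $n$.
\end{definition}

In~\cite{BCZ}, each summand must also lose rank upon deletion of some $\star$-entry. This gives the same number, since each summand can be shrunk to a minimal pattern of rank $n$. The following problems are solved there:
\begin{enumerate}
\item[P1:] Determine $\srs\cS$.
\item[P2:] Raise $\srs\cS$ to a given value with the fewest new $\star$-entries.
\item[P3:] Make $\srs\cS$ as large as possible with $p$ new $\star$-entries.
\end{enumerate}

Our main contribution is a simpler proof of the augmentation theorem~\cite[Theorem~4]{BCZ}, including the degree characterization~\cite[Theorem~1]{BCZ} on which it rests. These are Theorems~\ref{thm:aug} and~\ref{thm:char} below. In~\cite{BCZ}, the characterization is deduced from K\"onig's theorem~\cite{Konig}. The augmentation then requires an auxiliary network, a three-term estimate for each of its cuts, the max-flow min-cut and integrality theorems, and an iteration over $\ell$. Here the whole argument consists of Lemma~\ref{lem:bal} and two short applications of it. It cites no result and treats all $\ell$ at once.

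The step that we have not seen elsewhere is the two-case count in the proof of Theorem~\ref{thm:aug}, which replaces the entire flow argument. Theorem~\ref{thm:char} on its own is a form of K\"onig's theorem, for which proofs as short as ours are known~\cite{Konig,Rizzi}. The saving is that the lemma which proves it also proves Theorem~\ref{thm:aug}.

The lemma is established in Sec.~\ref{ssec:arrays}, and the two theorems in Secs.~\ref{ssec:char} and~\ref{ssec:aug}. In Secs.~\ref{ssec:p1} and~\ref{ssec:p23}, we deduce the remaining three theorems of~\cite{BCZ}, which solve P1--P3.

\section{Bipartite graphs, matchings, and arrays}

\subsection{Background on graphs and strong resilience}

We identify a pattern with the bipartite graph $G(n,m)=(V_\alpha\cup V_\beta,E)$ that has left-nodes $\alpha_1,\ldots,\alpha_n$, right-nodes $\beta_1,\ldots,\beta_m$, and one edge $(\alpha_i,\beta_j)$ for each $\star$-entry $(i,j)$. We write $\deg(v;G)$ for the degree of a node $v$, and $E_K:=V_\alpha\times V_\beta$ for the edge set of the complete bipartite graph $K$. For $D\subseteq E_K-E$, the graph with edge set $E\cup D$ is denoted by $G+D$.

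A \emph{left-perfect matching} is a set of edges meeting every left-node exactly once and every right-node at most once. Matchings are \emph{disjoint} if they share no edge. The following standard lemma, proved in the Appendix, is needed only to translate our results back to patterns.

\begin{lemma}\label{lem:dict}
The largest number of pairwise disjoint left-perfect matchings in $G$ is $1+\srs G$.
\end{lemma}

\subsection{Balanced arrays}\label{ssec:arrays}

Consider a finite rectangular array with one symbol in each cell, repetitions being allowed. A \emph{rearrangement} is obtained by permuting the entries within each row. Let $c_p(x)$ be the number of occurrences of the symbol $x$ in column $p$.

\begin{definition}[Balanced array]
An array is \emph{balanced} if $|c_p(x)-c_q(x)|\le1$ for every symbol $x$ and all columns $p,q$.
\end{definition}

We will use balance only through the following consequence:
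\begin{equation}\label{eq:key}
\text{\emph{A symbol that is repeated in one column occurs in every column.}}
\end{equation}

\begin{lemma}\label{lem:bal}
Every array has a balanced rearrangement.
\end{lemma}

The proof combines two classical devices, splitting off a pair of edges and recoloring two colors at a time.

\begin{proof}
\emph{Two columns.} We use induction on the number of rows. If no two rows share a symbol, then every $c_p(x)$ is $0$ or $1$, and the array is balanced. Otherwise, two rows read $(a,x)$ and $(x,b)$ up to order, where $a,b,x$ need not be distinct. Replace them by the single row $(a,b)$ and balance the smaller array. If this row ends up as $(a,b)$, restore the two rows as $(a,x),(x,b)$; otherwise, restore them as $(x,a),(b,x)$. The net effect is that each column gains one $x$, so the result is balanced.

\smallskip
\noindent
\emph{General case.} Take a rearrangement that minimizes $\Phi:=\sum_{p,x}c_p(x)^2$. Suppose that $|c_p(y)-c_q(y)|\ge2$ for some $y,p,q$, and balance the two-column array formed by columns $p$ and $q$. This preserves $c_p(x)+c_q(x)$ for every $x$. Two integers with a given sum have the least sum of squares exactly when they differ by at most $1$. Hence no symbol's contribution to $\Phi$ increases, and that of $y$ decreases, a contradiction.
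\end{proof}

\section{Main Results}

\subsection{On unions of left-perfect matchings}\label{ssec:char}

We first apply Lemma~\ref{lem:bal} to the edges of $G$. In the arrays below, the symbols are right-nodes, and an entry $\beta$ in row $i$ stands for the pair $(\alpha_i,\beta)$.

\begin{theorem}[{\cite[Theorem~1]{BCZ}}]\label{thm:char}
Let $n\le m$ and $0\le k\le m$. Then $G(n,m)$ is a union of $k$ disjoint left-perfect matchings if and only if all its left-nodes have degree $k$ and all its right-nodes have degree at most $k$.
\end{theorem}

\begin{proof}
Each left-perfect matching contributes $1$ to every left degree and at most $1$ to every right degree, which gives necessity.

Conversely, list the $k$ neighbors of $\alpha_i$ in row $i$ of an array, and balance it. By~\eqref{eq:key}, a right-node repeated in a column would have degree at least $k+1$. So each column is a left-perfect matching, and the $k$ columns partition $E$.
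\end{proof}

\subsection{Adding edges to increase $\srs G$}\label{ssec:aug}

We next apply Lemma~\ref{lem:bal} to the edges missing from $G$.

\begin{theorem}[{\cite[Theorem~4]{BCZ}}]\label{thm:aug}
Let $n\le m$ and $0\le k<m$, and suppose that $G(n,m)$ is a union of $k$ disjoint left-perfect matchings. For every $1\le\ell\le m-k$, there is a set $D\subseteq E_K-E$ of $\ell n$ edges such that $G^*:=G+D$ is a union of $k+\ell$ disjoint left-perfect matchings.
\end{theorem}

\begin{proof}
In row $i$ of an array, list the $m-k$ right-nodes that are \emph{not} adjacent to $\alpha_i$. Balance the array, and let $D$ consist of the $\ell n$ edges in any $\ell$ of its columns. Every left-node has degree $k+\ell$ in $G^*$. For a right-node $\beta$, there are two cases:
\begin{enumerate}
\item If $\beta$ is repeated in no column, it gains at most $\ell$ edges. Hence
$$\deg(\beta;G^*)\le\deg(\beta;G)+\ell\le k+\ell.$$
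\item Otherwise, by~\eqref{eq:key}, it occurs in each of the $m-k-\ell$ unused columns. These occurrences are distinct edges at $\beta$ that are missing from $G^*$. Hence
$$\deg(\beta;G^*)\le n-(m-k-\ell)\le k+\ell.$$
\end{enumerate}
Theorem~\ref{thm:char} now applies to $G^*$.
\end{proof}

The number $\ell n$ cannot be lowered, since each left-node needs $\ell$ new edges. The proof also gives a little more than the statement: the missing edges split into $m-k$ blocks of size $n$, and \emph{any} $\ell$ blocks can serve as $D$. The blocks need not be matchings, as an example from~\cite{BCZ} shows.

\begin{example}\normalfont
Let $n=k=2$ and $m=3$, with both left-nodes adjacent to $\beta_1$ and $\beta_2$. Balanced arrays for $G$, for the missing edges, and for $G^*=K$ are, respectively,
$$
\begin{pmatrix}\beta_1&\beta_2\\ \beta_2&\beta_1\end{pmatrix},\qquad
\begin{pmatrix}\beta_3\\ \beta_3\end{pmatrix},\qquad
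\begin{pmatrix}\beta_1&\beta_2&\beta_3\\ \beta_2&\beta_3&\beta_1\end{pmatrix}.
$$
The node $\beta_3$ falls under the second case of the proof. The final use of Theorem~\ref{thm:char} regroups the old and new edges into three matchings. \qed
\end{example}

Both constructions take polynomial time. For an $n\times d$ array, $\Phi$ is a nonnegative integer no larger than $dn^2$. Balancing an unbalanced pair of columns lowers $\Phi$ and uses fewer than $n$ mergers of rows. Thus, at most $dn^2$ such steps balance the array.

\subsection{Solution to Problem P1}\label{ssec:p1}

Given any $G(n,m)$ and an integer $\ell\ge0$, direct the edges of $G$ from left to right and give them capacity $1$. Add a source $s$, a target $t$, and all arcs $s\alpha_i$ and $\beta_jt$, each of capacity $\ell$. An \emph{integer flow} $f$ assigns to each arc an integer between $0$ and its capacity, with inflow equal to outflow at every node of $G$. Let $\bar F_\ell$ be the set of integer flows whose \emph{value} $\sum_if(s\alpha_i)$ is $n\ell$. Let $G_f$ be the spanning subgraph of $G$ formed by the edges on which $f$ is nonzero.

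\begin{theorem}[{\cite[Theorem~3]{BCZ}}]\label{thm:p1}
Let $n\le m$ and $\ell^*:=\max\{\ell\ge0\mid\bar F_\ell\ne\varnothing\}$. Then $\ell^*\le m$ and $\srs G=\ell^*-1$. Moreover, for $0\le\ell\le\ell^*$, the set $\bar F_\ell$ is nonempty, and $G_f$ is a union of $\ell$ disjoint left-perfect matchings for every $f\in\bar F_\ell$.
\end{theorem}

\begin{proof}
Conservation says that $f(s\alpha_i)=\deg(\alpha_i;G_f)$ and $f(\beta_jt)=\deg(\beta_j;G_f)$. So $f\mapsto G_f$ is a bijection from $\bar F_\ell$ to the spanning subgraphs of $G$ with left degrees $\ell$ and right degrees at most $\ell$. For $\ell>m$, there are none. For $\ell\le m$, Theorem~\ref{thm:char} identifies them as the unions of $\ell$ disjoint left-perfect matchings of $G$. By Lemma~\ref{lem:dict}, such a union exists exactly when $\ell\le1+\srs G$.
\end{proof}

\subsection{Solutions to Problems P2 and P3}\label{ssec:p23}

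Let $G(n,m)$ again be arbitrary, and fix a target $0\le k\le m-1$.

\begin{definition}[Fair $b$-matching]
A \emph{$b$-matching} is a set $P\subseteq E_K$ with at most $k+1$ edges at each node. It is \emph{fair} if it has maximum size and, subject to this, maximizes $|P\cap E|$. For a fair $P^*$, put $\delta^*(k):=|P^*|-|P^*\cap E|$.
\end{definition}

\begin{lemma}\label{lem:delta}
If $P^*$ is fair, then $P^*-E$ is a smallest set $D\subseteq E_K-E$ with $\srs(G+D)\ge k$.
\end{lemma}

\begin{proof}
A $b$-matching has at most $(k+1)n$ edges. By Theorem~\ref{thm:char}, equality holds exactly for the unions of $k+1$ disjoint left-perfect matchings. Such unions exist, by Theorem~\ref{thm:aug} applied to the edgeless graph. So, by Lemma~\ref{lem:dict}, $\srs(G+D)\ge k$ if and only if $D\supseteq P-E$ for some $b$-matching $P$ of maximum size. Among these, $P^*$ minimizes $|P-E|=(k+1)n-|P\cap E|$.
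\end{proof}

\noindent
\emph{Solution to Problem P2.} It remains to check that an optimal addition does not overshoot the target.

\begin{theorem}[{\cite[Theorem~8]{BCZ}}]\label{thm:p2}
Let $n\le m$ and $\srs G<k\le m-1$, and let $P^*$ be a fair $b$-matching for the target $k$. The graph with edge set $E\cup P^*$ has degree of strong resilience exactly $k$, and $\delta^*(k)$ is the least number of new edges that achieves this.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:delta}, $D:=P^*-E$ is a smallest set with $\srs(G+D)\ge k$. It is nonempty because $\srs G<k$. Deleting one of its edges brings the degree of strong resilience below $k$, yet destroys at most one member of any family of disjoint matchings. Hence $\srs(G+D)=k$.
\end{proof}

\noindent
\emph{Solution to Problem P3.} One can add $p$ edges exactly when $0\le p\le nm-|E|$. We set $\delta^*(-1):=0$ to cover budgets too small to reach full rank.

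\begin{theorem}[{\cite[Theorem~9]{BCZ}}]\label{thm:p3}
Let $n\le m$ and $0\le p\le nm-|E|$. Then
$$
\max_{D\subseteq E_K-E,\ |D|=p}\srs(G+D)=\max\{k\mid -1\le k\le m-1,\ \delta^*(k)\le p\}.
$$
\end{theorem}

\begin{proof}
The left side lies between $-1$ and $m-1$, since left degrees are at most $m$. Any set of at most $p$ new edges can be enlarged to exactly $p$ without lowering the degree of strong resilience. So, for $0\le k\le m-1$, Lemma~\ref{lem:delta} shows that the left side is at least $k$ if and only if $\delta^*(k)\le p$.
\end{proof}

As in~\cite{BCZ}, standard algorithms turn these theorems into polynomial-time solutions of P1--P3. In a network with nonnegative integer capacities and costs, an integer maximum flow of least cost can be found in polynomial time~\cite{EK}. This decides whether $\bar F_\ell\neq\varnothing$ for each $\ell\le m$. It also yields a fair $b$-matching: use the network of Sec.~\ref{ssec:p1} for $K$ with $\ell=k+1$, with cost $1$ on $E_K-E$ and $0$ elsewhere. None of the proofs above depends on this algorithm.

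\section{Conclusion}

We have reproved the five theorems of~\cite{BCZ} on $n\times m$ patterns with $m\ge n$, starting from a single balancing lemma. Balancing the neighbors of the left-nodes gives the degree characterization of unions of disjoint left-perfect matchings. Balancing the non-neighbors gives the edges that enlarge such a union, for every $\ell\le m-k$ at once. The solutions to P1--P3 for strong resilience then follow by counting degrees.

\begin{thebibliography}{10}

\bibitem{Lin}
C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, pp.~201--208, 1974.

\bibitem{BCZ}
M.-A. Belabbas, X.~Chen, and D.~Zelazo, ``On structural rank and resilience of sparsity patterns,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, pp.~4783--4795, 2023. Statement numbers refer to arXiv:2107.11894.

\bibitem{deWerra}
D.~de~Werra, ``Equitable colorations of graphs,'' \emph{Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle}, vol.~5, no.~R-3, pp.~3--8, 1971.

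\bibitem{McDiarmid}
C.~J.~H. McDiarmid, ``The solution of a timetabling problem,'' \emph{Journal of the Institute of Mathematics and its Applications}, vol.~9, pp.~23--34, 1972.

\bibitem{CHV}
P.~J. Cameron, A.~J.~W. Hilton, and E.~R. Vaughan, ``An analogue of Ryser's theorem for partial Sudoku squares,'' arXiv:1107.2634, 2011.

\bibitem{Ballif}
S.~C. Ballif, ``Conditions to extend partial Latin rectangles,'' arXiv:1108.1913, 2011.

\bibitem{Ryser}
H.~J. Ryser, ``A combinatorial theorem with an application to Latin rectangles,'' \emph{Proceedings of the American Mathematical Society}, vol.~2, pp.~550--552, 1951.

\bibitem{Konig}
D.~K\"onig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Mathematische Annalen}, vol.~77, pp.~453--465, 1916.

\bibitem{Rizzi}
R.~Rizzi, ``K\"onig's edge coloring theorem without augmenting paths,'' \emph{Journal of Graph Theory}, vol.~29, p.~87, 1998.

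\bibitem{EK}
J.~Edmonds and R.~M. Karp, ``Theoretical improvements in algorithmic efficiency for network flow problems,'' \emph{Journal of the ACM}, vol.~19, pp.~248--264, 1972.

\end{thebibliography}

\appendix

\section*{Appendix: Proof of Lemma~\ref{lem:dict}}

\begin{proof}
A matrix of rank $n$ has a nonzero $n\times n$ minor, and the positions in any nonzero term of that determinant form a left-perfect matching. Conversely, the $0/1$ matrix of a left-perfect matching has rank $n$. So a pattern has rank $n$ exactly when its graph contains a left-perfect matching. The lemma follows, because a sum of patterns is direct exactly when their sets of $\star$-entries are pairwise disjoint.
\end{proof}

\end{document}
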